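# A restart threshold for the conjugate gradient method with a one-parametric class of SOC merit functions

Claude

*Autonomous unpublished manuscript*

Chen and Pan proved that the one-parametric SOC merit function $\psi_\tau$ has a Lipschitz continuous gradient, with a constant that grows as $\tau\to0$. Their motivation was the conjugate gradient method. We determine how far the dependence on $\tau$ can be removed from its iteration count. The setting is an affine, strongly monotone complementarity problem with condition number $\kappa$ over a product of second-order cones, with $0<\tau\le2$ and strong Wolfe step sizes. If the Fletcher–Reeves method is restarted every $N>27\kappa$ steps, it converges linearly at a rate independent of $\tau$. Conversely, for every $N$ we construct a problem with $\kappa\le1300(N+1)$, on a product of $O(\log(N+1))$ cones, on which for all small $\tau$ some admissible choice of step sizes takes order $\tau^{-1/2}\log(1/\epsilon)$ iterations to reduce the merit value by the factor $\epsilon$. For fixed $N$ and $\kappa$, this order is the worst possible. Thus the dependence on $\tau$ disappears at a restart period of order $\kappa$, and not earlier. The same lower bound holds for the unrestarted Polak–Ribière–Polyak method on a problem with three variables.

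**Keywords:** second-order cone; merit function; conjugate gradient method; restart; lower bound

**AMS Subject Classifications:** 90C33; 65K05; 90C60

## 1. Introduction

Merit functions turn a complementarity problem into an unconstrained minimization problem, to which standard descent methods can be applied. We consider the cone $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_l}\subset\mathbb R^n$, where
$$\mathcal K^{n_i}:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid \|x_2\|\le x_1\}$$
is a *second-order cone* (SOC). Given $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$
Each block carries the Jordan product $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, and squares and square roots are taken blockwise. For $\tau\in(0,4)$, put
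$$\phi_\tau(x,y):=\big[(x-y)^2+\tau(x\circ y)\big]^{1/2}-(x+y),\qquad \psi_\tau:=\tfrac12\|\phi_\tau\|^2 .$$
The solutions of (1) are the zeros of
$$f_\tau(\zeta):=\psi_\tau(F(\zeta),G(\zeta)).$$
This class is due to Kanzow and Kleinmichel [14] in the scalar case and to Chen and Pan [4] for the SOC. The value $\tau=2$ gives the Fischer–Burmeister merit function studied in [7]. The limit $\tau\to0$ gives a multiple of the squared natural residual, which is not differentiable.

Chen, Sun and Sun [6] showed that $\nabla\psi_2$ is globally Lipschitz continuous. Chen and Pan [5] extended this to the whole class, with a constant $O(1+\tau^{-1})$. They needed the property for the conjugate gradient method, and they offered the growth of the constant as guidance for designing algorithms. This raises a question which no estimate of the constant can settle: does the conjugate gradient method have to slow down as $\tau\to0$?

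With $g_k:=\nabla f_\tau(\zeta_k)$, the method reads
$$\zeta_{k+1}=\zeta_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{2}$$
The step sizes $\alpha_k>0$ satisfy the strong Wolfe conditions
$$f_\tau(\zeta_{k+1})\le f_\tau(\zeta_k)+c_1\alpha_k\langle g_k,d_k\rangle,\qquad |\langle g_{k+1},d_k\rangle|\le-c_2\langle g_k,d_k\rangle, \tag{3}$$
where $0<c_1<c_2<1/2$ are fixed throughout. A *run* is any sequence satisfying (2) and (3). If some $g_k$ vanishes, the run stays at $\zeta_k$. We consider the following rules.

- FR($N$) is the Fletcher–Reeves method [9] restarted every $N$ steps. Here $\beta_k=\|g_{k+1}\|^2/\|g_k\|^2$, except that $\beta_k=0$ when $N$ divides $k+1$.
- PRP is the unrestarted Polak–Ribière–Polyak method, with $\beta_k=\langle g_{k+1},g_{k+1}-g_k\rangle/\|g_k\|^2$. The variant PRP$^+$ of [11] uses the positive part of this number.

Except in Proposition 3.1, the mappings $F$ and $G$ are affine, with linear parts $A$ and $B$, and the problem is *strongly monotone*:
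$$\mu:=\min_{\|v\|=1}\langle Av,Bv\rangle>0 .$$
Its *condition number* is $\kappa:=\|A+B\|^2/(4\mu)\ge1$. If $A=I$ and $\|B\|=1$, then $\kappa$ lies between $1/(4\mu)$ and $1/\mu$.

In this article we show that the answer depends on the ratio $N/\kappa$. For $N>27\kappa$, every run of FR($N$) converges at a rate that is uniform in $\tau\in(0,2]$ (Theorem 3.1). For $N+1\le\kappa/1300$, the worst run needs order $\tau^{-1/2}\log(1/\epsilon)$ iterations as $\tau\to0$ (Theorem 3.2 and Corollary 3.1). The hard problem and the starting point do not depend on $\tau$. The problem has only $O(\log(N+1))$ variables, so restarting every $n$ steps does not avoid the loss. PRP and PRP$^+$ have equally slow runs without any restarts.

These lower bounds concern the worst step sizes allowed by (3), and the examples use products of cones. Proposition 3.1 gives a further example, with one non-linear equation, in which the loss occurs under exact line searches.

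The classical analysis of (2) in [1,11] uses the Lipschitz constant of the gradient, as do the worst-case bounds of Das Gupta et al. [8]. Our upper bound draws instead on non-smooth optimization. Wolfe [17] viewed the conjugate gradient direction as a short convex combination of gradients, an idea carried to non-convex functions in [3]. Goldstein [12] obtained descent from the convex hull of nearby gradients. Jordan et al. [13] gave a deterministic method of this type whose cost is only logarithmic in the Lipschitz constant of the gradient. To these ideas we add a variance estimate specific to $\psi_\tau$, which lowers the required period from order $\kappa^2$ to order $\kappa$.

The closest work to our lower bound is that of Asl and Overton (see [2] and the references there). They show that the gradient method and scaled memoryless BFGS can stall at a single kink. Our examples use several kinks, crossed in an order modelled on the reflected binary (Gray) code. As in Powell's examples [16], we first prescribe a periodic sequence of gradients and then find a function that produces it.

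Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $L_x$ is the symmetric matrix of $y\mapsto x\circ y$. The *rank* of $\mathcal K$ is $\sum_i\min\{n_i,2\}$.

## 2. Preliminaries

We use the notation
$$\theta:=\sqrt\tau/2,\qquad \omega:=\sqrt{1-\theta^2},\qquad s:=x+y,\qquad r:=x-y,\qquad z(p,q):=(p^2+q^2)^{1/2}.$$
Since $4\,x\circ y=s^2-r^2$, we have
$$\phi_\tau(x,y)=z(\theta s,\omega r)-s. \tag{4}$$
Let $S:=A+B$ and $R:=A-B$, so that $\|Sv\|^2-\|Rv\|^2=4\langle Av,Bv\rangle$. Multiplying $F$ and $G$ by the same positive number changes neither $\kappa$ nor the possible sequences of iterates. For upper bounds we may therefore assume that
$$\|S\|=1,\qquad \|Sv\|^2-\|Rv\|^2\ge\|v\|^2/\kappa\quad\text{for all }v. \tag{5}$$
Then $S$ is invertible and $\|R\|\le1$. We abbreviate $\phi(\zeta):=\phi_\tau(F(\zeta),G(\zeta))$, and we use the fact that $\psi_\tau$ is continuously differentiable everywhere [4], [5, Lemma 3.1].

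Three technical lemmas will be needed. Lemma 2.1 bounds the derivatives of $z$; the matrix inequality in its proof goes back to [10]. Lemma 2.2 transfers these bounds to $f_\tau$. Lemma 2.3 recalls the estimates of Al-Baali [1].

**Lemma 2.1** *Let $\Omega$ be the set of $(p,q)$ with $z(p,q)\in\operatorname{int}(\mathcal K)$. On $\Omega$, the Jacobian $J=L_z^{-1}[L_p\ \ L_q]$ of $z$ has norm at most $1$, and the Hessian of $E(p,q):=\langle p,z(p,q)\rangle$ has norm at most $5$.*

*Proof* It suffices to treat one block. Smoothness on $\Omega$ and the formula for $J$ follow from $z^2=p^2+q^2$, since $L_z$ is invertible there. The same identity gives
$$z_1^2+\|z_2\|^2=a+b,\qquad z_1z_2=p_1p_2+q_1q_2,$$
where $a:=p_1^2+q_1^2$ and $b:=\|p_2\|^2+\|q_2\|^2$. By the Cauchy–Schwarz inequality, $z_1^2\|z_2\|^2\le ab$. The pair $z_1^2\ge\|z_2\|^2$ thus has the same sum as $a,b$ and no larger product, so $z_1^2\ge a$. Hence, for every orthogonal projector $\Pi$,
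$$\|\Pi z_2\|^2\le\|\Pi p_2\|^2+\|\Pi q_2\|^2.$$
The quadratic form of $L_{x^2}-L_x^2$ at $(v_1,v_2)$ is $\|v_2\|^2\|\Pi x_2\|^2$, where $\Pi$ projects onto $v_2^\perp$. As $L_{z^2}=L_{p^2}+L_{q^2}$, we obtain $L_p^2+L_q^2\preceq L_z^2$, that is, $JJ^{\mathrm T}\preceq I$.

Let primes denote derivatives in a direction $(h,k)$ of unit norm. Then $\|z'\|\le1$ and $z\circ z''=h^2+k^2-(z')^2$, so
$$E''=2\langle h,z'\rangle+\langle L_z^{-1}p,\ h^2+k^2-(z')^2\rangle .$$
Here $L_z^{-1}p=J(e,0)$ with $e=(1,0,\dots,0)$, so this vector has norm at most $1$. Since $\|x^2\|\le\sqrt2\|x\|^2$ for all $x$, we get $|E''|\le2+2\sqrt2<5$. □

**Lemma 2.2** *Suppose that* (5) *holds and $\tau\in(0,4)$.*

(a) *At each $\zeta$ there are $U,V\in\mathbb R^n$ with*
$$\nabla f_\tau(\zeta)=S^{\mathrm T}(\theta U-\phi(\zeta))+\omega R^{\mathrm T}V,\qquad \|U\|^2+\|V\|^2\le\|\phi(\zeta)\|^2 .$$

(b) *The mapping $\phi$ is Lipschitz continuous with constant $2$.*

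(c) *The gradient $\nabla f_\tau$ is Lipschitz continuous with constant $L:=14\tau^{-1/2}$.*

*Proof* The complement of $\Omega$ is the zero set of a non-zero polynomial. So $\Omega$ is dense, and a segment with an endpoint in $\Omega$ has only finitely many points outside $\Omega$.

Regard $\psi_\tau$ as a function of $(s,r)$, and define $U,V$ by $\nabla_s\psi_\tau=\theta U-\phi_\tau$ and $\nabla_r\psi_\tau=\omega V$. If $(p,q):=(\theta s,\omega r)\in\Omega$, then (4) gives $(U,V)=J^{\mathrm T}\phi_\tau$. Part (a) follows from Lemma 2.1 and continuity.

Next, we have
$$\psi_\tau=\tfrac12\big(\|p\|^2+\|q\|^2+\|s\|^2\big)-\theta^{-1}E(p,q),$$
so $E$ is continuously differentiable everywhere. Integrating along segments and using density, we see that $z$ and $\nabla E$ are globally Lipschitz with constants $1$ and $5$. Since $\|(\theta Sv,\omega Rv)\|\le\|v\|$, we obtain (b), and we obtain (c) with the constant $2+5/\theta\le7/\theta=L$. □

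**Lemma 2.3** *Consider a run of* FR($N$), *and let $k<N$ with $g_0,\dots,g_k\ne0$. Put*
$$D_k:=\sum_{j=0}^k\frac{g_j}{\|g_j\|^2},\qquad W_k:=\sum_{j=0}^k\frac1{\|g_j\|^2}.$$
*Then $d_k=-\|g_k\|^2D_k$, $\ 1-2c_2\le\langle g_k,D_k\rangle\le2$, and $\|D_k\|^2\le3W_k$.*

*Proof* All claims hold for $k=0$, and the formula for $d_k$ follows from (2). For the induction step, (3) gives $|\langle g_{k+1},D_k\rangle|\le2c_2<1$. It remains to note that
$$\langle g_{k+1},D_{k+1}\rangle=1+\langle g_{k+1},D_k\rangle,\qquad \|D_{k+1}\|^2=\|D_k\|^2+\frac{1+2\langle g_{k+1},D_k\rangle}{\|g_{k+1}\|^2}.\qquad\square$$

## 3. Main results

We begin with the upper bounds. The following lemma limits the cancellation among gradients taken at nearby points, uniformly in $\tau$.

**Lemma 3.1** *Suppose that* (5) *holds, $\tau\in(0,2]$ and $\rho:=\|\phi(\zeta_0)\|>0$. Let $\zeta_0,\dots,\zeta_k$ lie within distance $\rho/(40\sqrt\kappa)$ of $\zeta_0$, and let $g_j=\nabla f_\tau(\zeta_j)$. Then every convex combination $\bar g=\sum_j\lambda_jg_j$ satisfies*
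$$\|\bar g\|\ge\frac{\rho}{20\kappa},\qquad \sum_j\lambda_j\|g_j\|^2\le9\kappa\|\bar g\|^2. \tag{6}$$

*Proof* Let $\phi_j,U_j,V_j$ be the vectors of Lemma 2.2(a) at $\zeta_j$. A bar denotes the mean with weights $\lambda_j$, and $\operatorname{Var}X:=\sum_j\lambda_j\|X_j-\bar X\|^2$. Put
$$\eta:=\frac{\rho}{20\sqrt\kappa},\qquad Q:=\operatorname{Var}U+\operatorname{Var}V,\qquad Y:=\theta\bar U-\bar\phi .$$
By Lemma 2.2(b), $\|\phi_j-\phi_0\|\le\eta$, and so $\operatorname{Var}\phi\le\eta^2$. Averaging the inequality in Lemma 2.2(a) gives
$$\|\bar\phi\|^2-\|\bar U\|^2-\|\bar V\|^2\ge Q-\eta^2 .$$
Since $\theta^2+\omega^2=1$ and $\omega^2\ge1/2$, it follows that
$$\|Y\|^2-\omega^2\|\bar V\|^2=\|\bar U-\theta\bar\phi\|^2+\omega^2\big(\|\bar\phi\|^2-\|\bar U\|^2-\|\bar V\|^2\big)\ge\tfrac12Q-\eta^2 .$$
Let $v:=S^{-1}Y$. From $\bar g=S^{\mathrm T}Y+\omega R^{\mathrm T}\bar V$ and (5), we get
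$$\begin{aligned}
2\langle\bar g,v\rangle&=2\|Y\|^2+2\omega\langle\bar V,Rv\rangle\\
&\ge\big(\|Y\|^2-\omega^2\|\bar V\|^2\big)+\big(\|Sv\|^2-\|Rv\|^2\big)\\
&\ge\tfrac12Q-\eta^2+\|v\|^2/\kappa .
\end{aligned}$$
The left side is at most $2\kappa\|\bar g\|^2+\|v\|^2/(2\kappa)$. Moreover, $\eta\le\rho/20$ and $\theta\le1/\sqrt2$ give
$$\|v\|\ge\|Y\|\ge(\rho-\eta)-\theta(\rho+\eta)\ge\rho/5=4\sqrt\kappa\,\eta .$$
Combining these estimates yields
$$4\kappa\|\bar g\|^2\ge Q+14\eta^2. \tag{7}$$
This implies the first inequality in (6). For the second, write $g_j=(\theta S^{\mathrm T}U_j+\omega R^{\mathrm T}V_j)-S^{\mathrm T}\phi_j$. The linear map of $(U_j,V_j)$ in parentheses has norm at most $1$. Hence, by (7),
$$\operatorname{Var}g\le2Q+2\eta^2\le8\kappa\|\bar g\|^2,$$
and adding $\|\bar g\|^2$ completes the proof. □

Taking $k=0$ shows that, under (5) and for $\tau\in(0,2]$,
$$\|\nabla f_\tau(\zeta)\|^2\ge\frac{f_\tau(\zeta)}{200\kappa^2}\quad\text{for all }\zeta. \tag{8}$$

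**Theorem 3.1** *Consider an affine, strongly monotone SOCCP with condition number at most $\kappa$, and let $\tau\in(0,2]$. Every run of* FR($N$) *satisfies*
$$f_\tau(\zeta_{(i+1)N})\le(1-\Gamma)f_\tau(\zeta_{iN}),\qquad i=0,1,\dots,$$
*where one may take*

(a) *$\Gamma=c_1\sqrt\tau/(5600\kappa^2)$, for every $N\ge1$;*

(b) *$\Gamma=c_1(1-2c_2)/(1200\kappa^{3/2})$, if $N>27\kappa$.*

*Proof* We may assume (5), $i=0$ and $\rho:=\|\phi(\zeta_0)\|>0$. The values $f_\tau(\zeta_k)$ do not increase.

(a) The first step is a gradient step. By (3) and Lemma 2.2(c), $\alpha_0\ge(1-c_2)/L$. So this step lowers $f_\tau$ by at least $c_1\|g_0\|^2/(2L)$, and (8) gives the claim.

(b) Let $\mathcal B$ be the closed ball of radius $\rho/(40\sqrt\kappa)$ about $\zeta_0$. By (6), the gradient does not vanish on $\mathcal B$. Suppose that $k<N$ and $\zeta_0,\dots,\zeta_k\in\mathcal B$. Apply Lemma 3.1 with $\lambda_j=\|g_j\|^{-2}/W_k$, for which $\bar g=D_k/W_k$. Together with Lemma 2.3, this gives
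$$\frac{k+1}{W_k}\le9\kappa\frac{\|D_k\|^2}{W_k^2}\le\frac{27\kappa}{W_k},\qquad \|D_k\|\le\frac{3}{\|\bar g\|}\le\frac{60\kappa}{\rho}.$$
The first estimate fails for $k=N-1$. Hence there is a first index $k^*<N$ with $\zeta_{k^*}\notin\mathcal B$. For $k<k^*$, the second estimate and (3) give
$$f_\tau(\zeta_k)-f_\tau(\zeta_{k+1})\ge c_1\frac{\langle g_k,D_k\rangle}{\|D_k\|}\|\zeta_{k+1}-\zeta_k\|\ge\frac{c_1(1-2c_2)\rho}{60\kappa}\|\zeta_{k+1}-\zeta_k\| .$$
These steps have total length at least $\rho/(40\sqrt\kappa)$. Summing and using $\rho^2=2f_\tau(\zeta_0)$ proves (b). □

**Remark 3.1** The line search does not hide a power of $1/\tau$. Assume (5), and put
$$\sigma:=-\langle g_k,d_k\rangle/\|d_k\|,\qquad \chi(t):=f_\tau(\zeta_k+td_k/\|d_k\|)-f_\tau(\zeta_k)+c_1\sigma t .$$
Bisect $[0,2f_\tau(\zeta_k)/(c_1\sigma)]$ so that the left endpoint satisfies both $\chi\le0$ and $\chi'<0$, while the right endpoint does not. The interval always contains a zero of $\chi'$. Once its length is at most $(c_2-c_1)\sigma/L$, its left endpoint satisfies (3). By Lemma 2.3 and (8), $\sigma^2\ge(1-2c_2)^2f_\tau(\zeta_k)/(600N\kappa^2)$. Thus $O(\log(4N\kappa/\tau))$ evaluations of $f_\tau$ and $\nabla f_\tau$ per step suffice.

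We now turn to the lower bounds. We first describe periodic motions on a piecewise linear function
$$\Phi(\xi):=\langle b,\xi\rangle+\sum_{j=1}^m|\langle a_j,\xi\rangle|,$$
where $b,a_1,\dots,a_m$ is a basis of $\mathbb R^{m+1}$. To a sign vector $\sigma^k\in\{\pm1\}^m$ we attach
$$\hat g_k:=b+\sum_j\sigma^k_ja_j, \tag{9}$$
which is the gradient of $\Phi$ where the numbers $\langle a_j,\xi\rangle$ have these signs. A *circuit* of period $P$ consists of such a basis and of $P$-periodic sequences $\sigma^k$ and $\hat d_k\in\mathbb R^{m+1}$, with $\|\hat g_0\|=1$ and the following properties.

- (C1) The vectors $\sigma^k$ and $\sigma^{k+1}$ differ in exactly one entry $j(k)$, and every index $j$ occurs as some $j(k)$.
- (C2) $\langle a_j,\hat d_k\rangle=0$ whenever $j<j(k)$.
- (C3) $c_2\langle\hat g_k,\hat d_k\rangle<\langle\hat g_{k+1},\hat d_k\rangle\le0$.

Let $u$ be the unit vector orthogonal to all $a_j$ with $\langle b,u\rangle>0$, and put
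$$\nu:=\langle b,u\rangle,\qquad M:=1+\sum_j\|a_j\| .$$
Note that $\nu=\langle\hat g_0,u\rangle\le1$ and $\|b\|\le M$. The next lemma realizes $\Phi$ as a local model of a merit function.

**Lemma 3.2** *For every circuit there are a linear, strongly monotone problem on $(\mathcal K^1)^{m+1}$ with $\kappa\le6M^3/\nu^2$, and a positive multiple $\hat\zeta$ of $u$, such that*
$$f_\tau(\hat\zeta+\delta\xi)=\tfrac12M+\delta\big(\Phi(\xi)+o(1)\big),\qquad \nabla f_\tau(\hat\zeta+\delta\xi)=\nabla\Phi(\xi)+o(1) \tag{10}$$
*as $\delta\to0^+$ and $\theta/\delta\to0$. The first relation is uniform on bounded sets of $\xi$. The second is uniform on bounded sets on which all $|\langle a_j,\xi\rangle|\ge1/2$.*

*Proof* Let $w:=(\|a_1\|^{1/2},\dots,\|a_m\|^{1/2},1)$, so that $\|w\|^2=M$. Let $R$ have the rows $a_j^{\mathrm T}/w_j$ for $j\le m$, followed by a zero row. Let $O$ be a matrix with $Ou=0$ that maps $u^\perp$ isometrically onto $w^\perp$. Define
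$$S:=-\frac{wb^{\mathrm T}}{M}+\sqrt M\,O,\qquad F(\zeta):=\tfrac12(S+R)\zeta,\qquad G(\zeta):=\tfrac12(S-R)\zeta .$$
Write $v^\perp$ for the component of $v$ orthogonal to $u$. Then
$$\|Sv\|^2=\langle b,v\rangle^2/M+M\|v^\perp\|^2,\qquad \|Rv\|^2\le(M-1)\|v^\perp\|^2 .$$
Hence $\|S\|^2\le2M$ and
$$\|Sv\|^2-\|Rv\|^2\ge q(v):=\langle b,v\rangle^2/M+\|v^\perp\|^2 .$$
We also have
$$\nu|\langle u,v\rangle|\le|\langle b,v\rangle|+M\|v^\perp\|\le\big((M+M^2)q(v)\big)^{1/2}.$$
Therefore $\|v\|^2\le3M^2q(v)/\nu^2$, which gives strong monotonicity and the bound on $\kappa$.

Put $\hat\zeta:=(M/\nu)u$. Then $S\hat\zeta=-w$, $R\hat\zeta=0$ and $S^{\mathrm T}w=-b$. At $\hat\zeta+\delta\xi$ we have $s=-w+\delta S\xi$ and $r=\delta R\xi$, so
$$z_j=(\theta^2s_j^2+\omega^2r_j^2)^{1/2}=\delta\big(|(R\xi)_j|+o(1)\big),\qquad \phi_j=w_j+\delta\big(|(R\xi)_j|-(S\xi)_j+o(1)\big).$$
Squaring and summing gives the first relation in (10).

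The derivative of $\psi_\tau$ in $s_j$ is $\phi_j(\theta^2s_j/z_j-1)$. It tends to $-w_j$, because $|\theta^2s_j/z_j|\le\theta$. The derivative in $r_j$ is $\phi_j\omega^2r_j/z_j$. For $j\le m$, it tends to $w_j\operatorname{sgn}\langle a_j,\xi\rangle$ on the stated sets. Applying $S^{\mathrm T}$ and $R^{\mathrm T}$ gives the second relation. □

The problem of Lemma 3.2 can be placed on any $\mathcal K$ of rank at least $m+1$. Take the vectors $(1,\pm1,0,\dots,0)/\sqrt2$ in the blocks with $n_i\ge2$, and the vector $1$ in the other blocks. They are orthonormal, and on their span $\psi_\tau$ is the sum of the scalar merit functions of the coordinates. Let $Z$ be spanned by $m+1$ of them. Use the above $F,G$ on $Z$, and put $F=G=\frac12\|S\|I$ on $Z^\perp$. This leaves $\kappa$ unchanged. For $\zeta\in Z$, the gradient lies in the span of all the chosen vectors, because $\psi_\tau$ is invariant under reflection in that span. Its unused coordinates vanish, because the scalar merit function is stationary at the origin. So runs that start in $Z$ stay in $Z$ and are unchanged.

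We say that one of our methods *follows* a circuit if its rule for $\beta_k$ is $P$-periodic in $k$ and
$$\hat d_0=-\hat g_0,\qquad \hat d_{k+1}=-\hat g_{k+1}+\hat\beta_k\hat d_k,$$
where $\hat\beta_k$ is the value of the rule at $(\hat g_k,\hat g_{k+1})$. Periodicity then forces $\hat\beta_{P-1}=0$. Each of our rules is continuous at pairs of non-zero gradients, and is unchanged when both are multiplied by the same positive number.

**Lemma 3.3** *Suppose that a method follows a circuit, and consider the problem of Lemma 3.2. There are $\zeta_0\ne0$ and $C,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, some run from $\zeta_0$ satisfies*
$$f_\tau(\zeta_k)\ge\tfrac12e^{-C\sqrt\tau\,k}f_\tau(\zeta_0)\quad\text{for all }k\ge0. \tag{11}$$

*Proof* The run will keep $\langle a_j,\xi\rangle$ close to $\pm h_j$, for widely separated scales $h_j$. Each step resets one of these numbers exactly, which prevents errors from accumulating.

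*Step 1: constants.* Fix $\gamma\in(0,1/4)$ with $c_1<1/2-\gamma$. By (C1) and (C3),
$$2\sigma^k_{j(k)}\langle a_{j(k)},\hat d_k\rangle=\langle\hat g_k-\hat g_{k+1},\hat d_k\rangle<0 .$$
Hence there are $e_*>0$ and $C_0\ge1$ such that $\|a_j\|\le C_0$ for all $j$ and, for all $k$,
$$\|d-\hat d_k\|\le e_*\quad\Longrightarrow\quad\|d\|\le C_0\ \text{ and }\ \sigma^k_{j(k)}\langle a_{j(k)},d\rangle\le-1/C_0. \tag{12}$$
Put $h_j:=(6PC_0^3/\gamma)^{j-1}$ and
$$X_0:=\{\xi\in u^\perp\mid |\langle a_j,\xi\rangle-\sigma^0_jh_j|\le\gamma h_j\text{ for all }j\}.$$
This set is non-empty and compact. Let $X$ be the set of points of $\mathbb R^{m+1}$ within distance $3PC_0^2h_m$ of $X_0$.

Next we choose a small $\eta\in(0,1)$, and then a small $\delta_0>0$. All implied constants below are independent of $\eta$, $\delta_0$ and $\tau$. We take $\delta_0$ so small that the following holds whenever
$$\theta/\delta_0\le\delta\le\delta_0. \tag{13}$$
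The $o(1)$ terms in (10) are at most $\eta$ on the relevant parts of $X$. Moreover, gradient errors of the size allowed by (10) change each $\hat\beta_k$ by at most $\eta$. Both properties persist if $\delta_0$ is decreased.

Call a pair $(\zeta,d)$ *$\delta$-admissible* if, for some $t>0$ and $\xi\in X_0$,
$$\zeta=t(\hat\zeta+\delta\xi),\qquad \|d/t-\hat d_0\|\le3C_0\eta .$$

*Step 2: one period.* Let (13) hold and let $(\zeta_0,d_0)$ be $\delta$-admissible. Since $f_\tau$ is positively homogeneous of degree two, we may assume $t=1$. Write $\zeta_k=\hat\zeta+\delta\xi_k$, $e_k:=\|d_k-\hat d_k\|$ and $\beta_*:=\max_k|\hat\beta_k|$. We construct steps such that, for $0\le k\le P$ and all $j$,
$$\|\xi_k-\xi_0\|\le3kC_0^2h_m,\qquad |\langle a_j,\xi_k\rangle-\sigma^k_jh_j|\le\Big(\gamma+\frac{k\gamma}{2P}\Big)h_j,\qquad e_k\le3C_0\eta(1+\beta_*)^k. \tag{14}$$
These bounds imply $\xi_k\in X$ and $\sigma^k_j\langle a_j,\xi_k\rangle\ge1/2$, and hence $\|g_k-\hat g_k\|\le\eta$. For small $\eta$ they also give $e_k\le e_*$.

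The bounds hold for $k=0$. Assume them for some $k<P$, and let $i:=j(k)$. Take $\alpha_k:=\delta\lambda_k$, so that $\xi_{k+1}=\xi_k+\lambda_kd_k$, where $\lambda_k$ is defined by
$$\langle a_i,\xi_{k+1}\rangle=\sigma_i^{k+1}h_i. \tag{15}$$
By (12) and (14), $C_0^{-2}\le\lambda_k\le3C_0h_i$. We claim that
$$\lambda_k|\langle a_j,d_k\rangle|\le\frac{\gamma h_j}{2P}\quad\text{for }j\ne i. \tag{16}$$
For $j>i$, the left side is at most $3C_0^3h_i$, and the claim follows from the choice of the $h_j$. For $j<i$, (C2) bounds it by $3C_0^2h_me_k=O(\eta)$, so the claim holds for small $\eta$.

This proves the first two bounds in (14) for $k+1$. Consequently $\|g_{k+1}-\hat g_{k+1}\|\le\eta$ and $|\beta_k-\hat\beta_k|\le\eta$. Thus
$$e_{k+1}\le|\hat\beta_k|e_k+2C_0\eta, \tag{17}$$
which gives the third bound.

We now check (3). The second condition holds for small $\eta$, because (C3) gives it with strict inequality for $\hat g_k,\hat g_{k+1},\hat d_k$. For the first, note that only $\langle a_i,\cdot\rangle$ changes sign between $\xi_k$ and $\xi_{k+1}$. By (14) and (15), it does so after a fraction $\pi\ge1/2-\gamma$ of the step. Using (10), the lower bound on $\lambda_k$ and (C3), we get
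$$\begin{aligned}
\frac{f_\tau(\zeta_{k+1})-f_\tau(\zeta_k)}{\alpha_k}&=\pi\langle\hat g_k,d_k\rangle+(1-\pi)\langle\hat g_{k+1},d_k\rangle+O(\eta)\\
&\le(\tfrac12-\gamma)\langle\hat g_k,\hat d_k\rangle+O(\eta).
\end{aligned}$$
Since $\langle\hat g_k,\hat d_k\rangle<0$ and $c_1<1/2-\gamma$, this is at most $c_1\langle g_k,d_k\rangle$ for small $\eta$. We now fix $\eta$.

As $f_\tau(\zeta_k)=M/2+O(\delta)$, for small $\delta_0$ we also have
$$f_\tau(\zeta_{k+1})\ge e^{-C_1\delta}f_\tau(\zeta_k), \tag{18}$$
with $C_1$ independent of $\delta_0$ and $\tau$.

*Step 3: repetition.* By (C1), every index is reset by (15) during the period. Hence (16) gives
$$|\langle a_j,\xi_P\rangle-\sigma_j^0h_j|\le\gamma h_j/2\quad\text{for all }j.$$
Also $e_P\le2C_0\eta$, by (17) and $\hat\beta_{P-1}=0$. Let $(1-\gamma/4)\delta\le\delta'\le\delta$. Absorbing the $u$-component of $\xi_P$ into $\hat\zeta$, we may write
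$$\zeta_P=t(\hat\zeta+\delta'\xi'),\qquad t=1+O(\delta),\qquad \xi'=\frac{\delta}{t\delta'}\,\xi_P^\perp .$$
Since $(1+\gamma/2)/(1-\gamma/4)<1+\gamma$, the pair $(\zeta_P,d_P)$ is $\delta'$-admissible if $\delta_0$ is small enough.

Fix $\xi_0\in X_0$, put $\zeta_0:=\hat\zeta+\delta_0\xi_0$, and suppose that $\theta\le\delta_0^2$. Then $(\zeta_0,-g_0)$ is $\delta_0$-admissible. We repeat Step 2, using in the $i$th period the scale
$$\delta_i:=\max\{(1-\gamma/4)^i\delta_0,\ \theta/\delta_0\},$$
which satisfies (13). By (18), the resulting run obeys
$$f_\tau(\zeta_k)\ge\exp\big(-4C_1P\delta_0/\gamma-C_1k\theta/\delta_0\big)f_\tau(\zeta_0).$$
If $\delta_0$ also satisfies $4C_1P\delta_0/\gamma\le\log2$, this is (11) with $\tau_0=4\delta_0^4$. □

It remains to find circuits for FR($N$) with $M$ bounded and $\nu^{-2}$ of order $N$. A *sweep* of length $N$ consists of a basis $b,a_1,\dots,a_m$ and sign vectors $\sigma^0,\dots,\sigma^N$ such that the vectors (9) have unit norm and, with $H_k:=\hat g_0+\dots+\hat g_k$, the following hold.

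- (S1) For $k<N$, the vectors $\sigma^k$ and $\sigma^{k+1}$ differ in exactly one entry $j(k)$, and every index occurs.
- (S2) $\langle a_j,H_k\rangle=0$ for $k<N$ and $j<j(k)$, and $\langle a_j,H_N\rangle=0$ for all $j$.
- (S3) $\langle\hat g_{k+1},H_k\rangle=0$ for $k<N$.

By (S3), $\langle\hat g_k,H_k\rangle=1$. By (S2), $\langle\hat g_k,H_N\rangle=\langle b,H_N\rangle$ does not depend on $k$. Therefore
$$\langle\hat g_k,H_N\rangle=1\ \text{ for all }k,\qquad \|H_N\|^2=N+1,\qquad u=\frac{H_N}{\sqrt{N+1}},\qquad \nu^2=\frac1{N+1}. \tag{19}$$

**Lemma 3.4** *For every $N\ge0$ there is a sweep of length $N$ with $m\le2\log_2(N+1)$ and $\sum_j\|a_j\|\le5$.*

*Proof* For $N=0$, take $m=0$ and $b=1$. We give two operations, each of which adds one coordinate. Write $\Lambda:=\sum_j\|a_j\|$ and $H_{-1}:=0$.

*Doubling, from $N+1$ to $2(N+1)$ vectors.* Put
$$b':=(b,0)/\sqrt2,\qquad a_1':=(0,1)/\sqrt2,\qquad a'_{j+1}:=(a_j,0)/\sqrt2,$$
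and choose the signs so that
$$\hat g'_{2k}=(\hat g_k,(-1)^k)/\sqrt2,\qquad \hat g'_{2k+1}=(\hat g_k,(-1)^{k+1})/\sqrt2 .$$
Step $2k$ changes the entry $1$, and step $2k+1$ changes the entry $j(k)+1$. The partial sums are
$$H'_{2k}=(2H_{k-1}+\hat g_k,(-1)^k)/\sqrt2,\qquad H'_{2k+1}=\sqrt2\,(H_k,0).$$
At odd indices, (S2) and (S3) are inherited. At even indices (S2) is vacuous, and $\langle\hat g'_{2k+1},H'_{2k}\rangle=\frac12(0+1-1)=0$. The new value of $\Lambda$ is $(\Lambda+1)/\sqrt2$.

*Prefixing, from $N+1$ to $N+2$ vectors.* Put
$$a'_j:=(a_j,0)\ \ (j\le m),\qquad a'_{m+1}:=\tfrac12(-\hat g_0,1),\qquad b':=(b,0)+a'_{m+1}.$$
Use the sign vectors $(\sigma^0,1),(\sigma^0,-1),(\sigma^1,-1),\dots,(\sigma^N,-1)$. Then
$$\hat g'_0=(0,1),\qquad \hat g'_{k+1}=(\hat g_k,0),\qquad H'_k=(H_{k-1},1).$$
The only condition that is not immediate is $\langle a'_{m+1},H'_{N+1}\rangle=0$, and this follows from (19). The new value of $\Lambda$ is $\Lambda+1/\sqrt2$.

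Both operations take a basis to a basis. Following the binary expansion of $N+1$, we reach the required length by $\lfloor\log_2(N+1)\rfloor$ doublings, each followed by at most one prefixing. Each such stage replaces $\Lambda$ by at most $(\Lambda+2)/\sqrt2$. Since $7/\sqrt2<5$, the bound $\Lambda\le5$ is preserved. □

**Theorem 3.2** *In each of the following cases there are a linear, strongly monotone SOCCP on $\mathcal K$, a non-solution $\zeta_0$ and constants $C,\tau_0>0$, all independent of $\tau$, such that for every $\tau\in(0,\tau_0]$ some run from $\zeta_0$ satisfies*
$$f_\tau(\zeta_k)\ge\tfrac12e^{-C\sqrt\tau\,k}f_\tau(\zeta_0)\quad\text{for all }k\ge0 .$$

(a) *The method is* FR($N$) *with any $N\ge1$, and $\mathcal K$ has rank at least $1+2\log_2(N+1)$. The problem can be chosen with $\kappa\le1300(N+1)$, and $C,\tau_0$ depend only on $N,c_1,c_2$.*

(b) *The method is* PRP *or* PRP$^+$, *and $\mathcal K$ has rank at least $3$. Here $\kappa$, $C$ and $\tau_0$ depend only on $c_1,c_2$.*

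*Proof* By Lemma 3.3 and the embedding described after Lemma 3.2, it suffices to give a circuit that the method follows. The point $\zeta_0$ is not a solution, since strong monotonicity makes $0$ the only one.

(a) Traverse the sweep of Lemma 3.4 forwards and then backwards, with period $2N$. That is, for $0\le k<N$ put
$$\sigma^{2N-k}:=\sigma^k,\qquad \hat d_k:=-H_k,\qquad \hat d_{2N-1-k}:=-(H_N-H_k).$$
Each direction is minus the sum of the gradients met since the last multiple of $N$. These gradients all have unit norm, so this is the FR($N$) recursion.

Property (C1) is clear. Steps $k$ and $2N-1-k$ change the same entry $j(k)$, so (C2) follows from (S2). By (S3) and (19),
$$\langle\hat g_k,H_k\rangle=\langle\hat g_{k+1},H_N-H_k\rangle=1,\qquad \langle\hat g_{k+1},H_k\rangle=\langle\hat g_k,H_N-H_k\rangle=0 .$$
So in every step the directional derivative passes from $-1$ to $0$, which gives (C3). Finally, $M\le6$ and $\nu^{-2}=N+1$, so Lemma 3.2 gives $\kappa\le1296(N+1)$.

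(b) Let $c:=c_2^{-1/2}$ and
$$b=(1,0,0),\qquad a_1=(0,1,c),\qquad a_2=(0,0,-c),$$
with the periodic signs $(+,+),(-,+),(-,-),(+,-)$. Then
$$\hat g_0=(1,1,0),\quad \hat g_1=(1,-1,-2c),\quad \hat g_2=(1,-1,0),\quad \hat g_3=(1,1,2c).$$
Both rules give $\hat\beta_0=1+2c^2$ and $\hat\beta_1=0$. Hence
$$\hat d_0=-\hat g_0,\qquad \hat d_1=-2(1+c^2,\,c^2,\,-c),\qquad \hat d_2=-\hat g_2 .$$
We find that
$$\langle\hat g_1,\hat d_0\rangle=0,\qquad \langle a_1,\hat d_1\rangle=0,\qquad \langle\hat g_1,\hat d_1\rangle=-2(1+2c^2),\qquad \langle\hat g_2,\hat d_1\rangle=-2 .$$
As $c_2(1+2c^2)>1$, properties (C2) and (C3) hold for the first two steps. The other two steps are their images under $\operatorname{diag}(1,-1,-1)$. Dividing all vectors by $\sqrt2$ gives a circuit of period $4$. □

Theorem 3.2 uses the freedom in (3). If one equation may be non-linear, a loss of order $\tau^{-1/2}$ also occurs when the step sizes are uniquely determined. The next example has the chain structure familiar from lower bounds in convex optimization [15]. We do not claim that its condition number is optimal.

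**Proposition 3.1** *For every $N\ge1$ there are $F,G:\mathbb R^{N+1}\to\mathbb R^{N+1}$, independent of $\tau$ and with bounded, Lipschitz continuous Jacobians, for which the following hold on $(\mathcal K^1)^{N+1}$.*

(a) *For some $\mu>0$ and all $\zeta,\zeta'$, we have $\langle F(\zeta)-F(\zeta'),G(\zeta)-G(\zeta')\rangle\ge\mu\|\zeta-\zeta'\|^2$.*

(b) *For each small $\tau$ there is a starting point from which* FR($N$) *with exact line searches satisfies $f_\tau(\zeta_k)>\frac12f_\tau(\zeta_0)$ for all $k\le2N/(5\sqrt\tau)$.*

*Proof* Write $\zeta=(\xi_0,\dots,\xi_N)$, and let $e_0,\dots,e_N$ be the standard basis. The quantities $y_j:=\xi_j-\xi_{j-1}$ $(1\le j\le N)$ and $\ell:=\frac52\xi_0-\frac32\xi_N$ form a linear coordinate system. Let $h(\ell):=\sqrt{2\ell}$ on $[N,3N]$, extended by its tangent lines. Define $F=(s+r)/2$ and $G=(s-r)/2$ by
$$s_j=-1-2y_j,\quad r_j=y_j\quad(1\le j\le N),\qquad s_{N+1}=-h(\ell),\quad r_{N+1}=0 .$$
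Increments satisfy $\|\Delta s\|^2-\|\Delta r\|^2=3\|\Delta y\|^2+(\Delta h)^2$, and $h'\ge(6N)^{-1/2}$. This proves (a).

We have $f_\tau=\sum_j\varphi(y_j)+\chi(\ell)$, where
$$\varphi=\tfrac12p^2,\qquad p(y)=\big(\theta^2(1+2y)^2+\omega^2y^2\big)^{1/2}+1+2y,\qquad \chi=\tfrac12(\theta|h|+h)^2 .$$
The functions $p$ and $\chi$ are convex, and $\chi(\ell)=c\ell$ on $[N,3N]$ with $c:=(1+\theta)^2$. As $\theta\to0$, we have $p(\theta t)\to1$ and $p'(\theta t)\to2+t/\sqrt{1+t^2}$, uniformly for bounded $t$. So for small $\theta$, the function $\varphi$ is increasing and strictly convex near $[-\theta,\theta]$. This interval contains points $y^-<y^+$ with $\varphi'(y^-)=\frac32c$ and $\varphi'(y^+)=\frac52c$.

Say that $\zeta$ is in *state $i$* if $\ell\in[N,3N]$, $y_j=y^+$ for $j\le i$, and $y_j=y^-$ for $j>i$. In state $i$ the gradient is $ce_i$. Start in state $0$ with $\ell=2N$. In the first cycle, the direction in state $i$ is $-c(e_0+\dots+e_i)$. It raises $y_{i+1}$, fixes the other $y_j$, and leads to state $i+1$, where the gradient is orthogonal to it.

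This point is the unique minimizer on the line. Indeed, replacing $p$ by $\max\{p,0\}$ gives a convex minorant of $f_\tau$. Near the point, this minorant agrees with $f_\tau$ and is strictly convex along the line.

After the restart in state $N$, the directions $-c(e_i+\dots+e_N)$ lead back to state $0$ in the same way, and the process repeats. Each step changes $\ell$ by at most $5\theta$, so this description is valid for $k\le N/(5\theta)$. For such $k$,
$$f_\tau(\zeta_k)\ge N\varphi(y^-)+cN>\tfrac12\big(N\varphi(y^-)+2cN\big)=\tfrac12f_\tau(\zeta_0).\qquad\square$$

Finally, let $T(\tau,\kappa,N,\epsilon)$ be the worst-case number of iterations that FR($N$) needs to reach $f_\tau(\zeta_k)\le\epsilon f_\tau(\zeta_0)$. The supremum is over all products of second-order cones, all affine, strongly monotone problems with condition number at most $\kappa$, and all runs. Theorems 3.1 and 3.2 locate the threshold up to an absolute constant.

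**Corollary 3.1** *Let $0<\epsilon\le1/4$.*

(a) *If $N>27\kappa$, then $T=O(N\kappa^{3/2}\log(1/\epsilon))$ for all $\tau\in(0,2]$, with a constant that depends only on $c_1,c_2$.*

(b) *If $N+1\le\kappa/1300$, then $T=\Theta(\tau^{-1/2}\log(1/\epsilon))$ for all sufficiently small $\tau$, with constants that depend only on $N,\kappa,c_1,c_2$.*

Part (a) applies in particular to a single cone $\mathcal K^n$. The example for $N=1$ has $m=1$, so it also fits on $\mathcal K^n$ for every $n\ge2$. For larger $N$, we do not know whether the threshold on a single cone has the same order.
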